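# The Stretch–Sensitivity Trade-off in Differentially Private k-Nearest Neighbor Imputation

Claude

*Autonomous unpublished manuscript*

**Summary.** The noise needed to privatize a $k$-nearest neighbor imputation is governed by the number of records whose donors one individual can change. With many matching attributes, this number can be linear in the number $n$ of records, even when data is missing completely at random. We determine how far it can be reduced if donors may be $c$ times as distant as the nearest neighbors. For fixed $k$ and $c$, the worst case over all metric spaces is $n^{1/(1+\lfloor\log_2c\rfloor)}$, up to a logarithmic factor. The upper bound comes from a deterministic rule that discounts distances according to record labels, and it yields an efficient $\varepsilon$-differentially private mechanism for every $\varepsilon$. In particular, $c=4$ gives noise of order about $n^{1/3}$ in every dimension, while every $c<4$ forces order $\sqrt n$ already with $O(\log n)$ binary attributes.

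## 1. Introduction

Donor imputation fills in a missing response by copying from similar individuals. One person can then influence many records, and differential privacy must hide all of that influence.

Clifton, Hanson, Merrill and Merrill (2022) measure the influence by $L_1(D)$, the largest number of incomplete tuples whose donors change when one tuple is added to or deleted from the dataset $D$. They show that noise proportional to $1+L_1(D)$ suffices for a count. Their argument covers any scheme in which each incomplete tuple ranks all possible donors in advance and uses the first $k$ that are present. It does not say when $L_1(D)$ is small, and ordinary data can make it very large.

**Example 1.1.** Give each of $n$ individuals $d$ independent binary attributes, each equal to 1 with probability $1/4$. Two individuals are at Hamming distance about $3d/8$, while each is about $d/4$ from the all-zero tuple. If $d\ge C\ln n$ for a large constant $C$, then with high probability an added all-zero respondent becomes the nearest neighbor of every nonrespondent.

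The framework of Clifton et al. does not require the rankings to follow distance exactly, and a statistician may accept a donor who is only nearly the closest. We therefore ask: *which rankings minimize $L_1(D)$, and how much donor quality must be given up to make it small?*

### 1.1. Problem Statement and Summary of Results

A scheme has *stretch* $c$ if it never prefers a donor to one that is more than $c$ times closer. Consider a population of at most $n$ individuals in a metric space $M$, each responding independently with probability $1/2$. Let $\mathcal L(M,c)$ be the smallest expected value of $L_1(D)$ that a scheme of stretch $c$, possibly drawn at random, can guarantee for every such population. Section 3 gives the precise definitions.

**Theorem 1.2.** *Let $c\ge1$, $t=\lfloor\log_2c\rfloor$ and $K=2(k+1+\ln n)$. If $n>K$ and $n\ge(t+3)k$, then*

$$\frac{k}{6(t+1)}\Big(\frac nk\Big)^{\frac1{t+1}}\ \le\ \sup_M\mathcal L(M,c)\ \le\ 12(t+1)K\Big(\frac nK\Big)^{\frac1{t+1}}.$$

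The exponent is thus a staircase that drops exactly at the powers of two. For fixed $c$, the bounds differ by at most a logarithmic factor, and by a constant factor when $k\ge\ln n$.

The upper bound is Corollary 4.6 (it is trivial for $t=0$). The scheme halves the distance between two records once for each trailing digit their labels share, up to $t$ times. Theorem 5.1 turns it into a private mechanism that needs only the pairwise distances in the dataset, with no search over hypothetical donors. The lower bound is Theorem 6.1, and Corollary 6.3 extends it from $L_1(D)$ to the error of arbitrary private mechanisms.

Section 7 treats binary attributes under Hamming distance. The table gives the exponent of $n$ for fixed $k$ and $c$. The last column assumes $d/\ln n\to\infty$ and $d=n^{o(1)}$.

| Stretch | Worst metric space | $d$ binary attributes |
|---|---|---|
| $1\le c<2$ | $1$ | $1$ |
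| $2\le c<4$ | $1/2$ | $1/2$ |
| $c=4$ | $1/3$ | $1/3$ |
| $2^t\le c<2^{t+1}$, $t\ge2$ | $\frac1{t+1}$ | between $\frac4{c+2^{t+1}}$ and $\min\{\frac1{t+1},\frac2c\}$ |

The bounds in the last cell are within a factor $3/2$ of each other, and they meet as $c$ increases to $2^{t+1}$. We do not determine that exponent exactly. Under Euclidean distance, the last column holds with $c^2$ in place of $c$.

The sampling error of a count is typically of order $\sqrt n$. Stretch 4, or 2 in the Euclidean case, is therefore the threshold at which privacy noise can be guaranteed to be negligible by comparison.

## 2. Related Work

### 2.1. Private Imputation and Matching

The closest work is Clifton et al. (2022), from which we take the class of schemes and the quantity $L_1(D)$. Das et al. (2022) show that imputation can multiply sensitivity by the number of missing values, and propose imputing from a privately fitted model. For treatment effects, Koga et al. (2023) use smooth sensitivity with exact matching on discrete covariates, and Yuan et al. (2025) limit how often a record is matched. To our knowledge, the trade-off in Theorem 1.2 has not been studied.

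### 2.2. Hubs

A point that is a nearest neighbor of many others is called a *hub*. In $\mathbb R^d$, the cone argument of Stone (1977) bounds the number of those others by $2^{O(d)}k$. This is vacuous once $d$ is a large multiple of $\log n$, and hubs are common in high dimension (Radovanović et al., 2010). They can also be planted (Zhang et al., 2024), although finding the most damaging insertion for a nearest neighbor classifier is NP-hard (Vartanian et al., 2022).

Remedies such as local scaling (Schnitzer et al., 2012) adjust distances using the other records. Like limits on donor reuse, they make the ranking depend on the dataset, and so fall outside the class considered here.

### 2.3. Hashing and Orderings

Locality-sensitive orderings (Chan et al., 2020; Filtser and Le, 2022; Filtser, 2022) are also fixed before the data is seen. At constant stretch, the known constructions use a number of orderings that is exponential in the dimension, or polynomial in the size of the whole metric space. Theorem 1.2 depends on neither. Our nested label classes resemble those used for routing by Plaxton et al. (1997).

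Section 7.1 uses locality-sensitive hashing (Indyk and Motwani, 1998). The Euclidean hashing exponent is due to Andoni and Indyk (2006), and we obtain it through the min-wise hashing of Broder (1997). The random walks in Section 7.2 follow the hashing lower bounds of Motwani et al. (2007) and O'Donnell et al. (2014).

## 3. Background

### 3.1. Imputation Schemes

Fix a metric space $(M,\rho)$ and integers $1\le k\le n$. Each tuple $x$ has a *location* in $M$ and a *label* $i_x\in\{0,\dots,n-1\}$. We write $\rho(x,y)$ for the distance between the locations of two tuples. The label is a permanent attribute, such as the serial number of a questionnaire. A *complete* tuple also has a response, from a finite set containing 0 and 1, and an *incomplete* tuple has none.

A dataset $D=D_c\cup D_i$ is any finite set of complete and incomplete tuples. Two datasets are *neighbors* if they differ by one addition or deletion.

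**Definition 3.1.** (After Clifton et al., 2022, Definition 4.1.) A *scheme* $f$ assigns to each incomplete tuple $x$ a total order $f(x)$ on all possible complete tuples. The *donors* of $x$ are the first $k$ members of $D_c$ in this order, or all of $D_c$ if $|D_c|<k$. The imputed response is a fixed function of the donor set.

The scheme has *stretch* $c$ if $\rho(x,y)\le c\,\rho(x,y')$ whenever $y$ precedes $y'$ in $f(x)$. In that case, on every dataset, the $j$-th donor is at most $c$ times as distant as the $j$-th nearest respondent.

A complete tuple $z$, in $D$ or not, *captures* $x\in D_i$ if fewer than $k$ members of $D_c$ precede $z$ in $f(x)$. Let $\operatorname{cap}_D(z)$ be the set of captured tuples. These are exactly the tuples whose donor sets change when $z$ is added or deleted, so

$$L_1(D)=\max\Big\{1,\ \max_z|\operatorname{cap}_D(z)|\Big\}.$$

**Definition 3.2.** A *population* $P$ is a set of at most $n$ complete tuples with distinct labels. A *survey of $P$ with floor $p$* is the random dataset in which each member independently keeps its response with probability at least $p$, and otherwise becomes incomplete. These probabilities may depend on the members' attributes, including their responses. We set

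$$\mathcal L(M,c)=\inf_F\ \sup_P\ \mathbb E\,L_1(D).$$

Here $F$ ranges over distributions on schemes of stretch $c$, the scheme is drawn independently of the survey, and every response probability equals $1/2$.

Our upper bounds hold for all surveys with a given floor $p\in(0,1]$.

### 3.2. Smooth Sensitivity

A mechanism is *$\varepsilon$-differentially private* if the probability of each set of outputs changes by a factor of at most $e^\varepsilon$ between neighbors. We use the following form of the method of Nissim et al. (2007), and include the proof to fix the constants.

**Lemma 3.3.** *Let $\beta=\varepsilon/7$. Suppose $S$ is a positive function with $|q(D)-q(D')|\le S(D)$ and $S(D)\le e^\beta S(D')$ for all neighbors $D,D'$. Let $X$ have density $\frac32(1+|x|)^{-4}$, so that $\mathbb E|X|=1/2$ and $\mathbb EX^2=1$. Then $q(D)+S(D)X/\beta$ is $\varepsilon$-differentially private.*

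PROOF. With center $\mu=q(D)$ and scale $s=S(D)/\beta$, the log-density at $y$ is $-\ln s-4\ln(1+|y-\mu|/s)$ plus a constant. Moving $\mu$ by at most $\beta s$ changes it by at most $4\beta$. Its derivative in $\ln s$ lies in $[-1,3]$, so moving $\ln s$ by at most $\beta$ changes it by at most $3\beta$. ∎

## 4. Label-Discounted Imputation

Suppose many individuals are within distance $r$ of a hub. They are then within $2r$ of each other, and some of them respond. A discount by a factor of two would let those respondents displace the hub. The hub may receive the discount as well, so we arrange that each further discount is available to a smaller class of labels.

### 4.1. Theoretical Framework

Call a scheme *keyed* if $f(x)$ sorts tuples $y$ by a key $w(x,y)$ that depends only on locations and labels, with ties broken in a fixed way. The key is then defined for incomplete $y$ as well.

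**Definition 4.1.** Fix a keyed scheme and a public number $p\in(0,1]$. For $x\in D_i$, let $\Gamma_D(x)$ be the maximum of 0 and of

$$\frac p2\,\big|\{y\in D_i\setminus\{x\}:w(x,y)<r\}\big|-\big|\{y\in D_c:w(x,y)<r\}\big|$$

over all key values $r$. Let $\Gamma^*(D)$ be the largest $\Gamma_D(x)$, or 0 if $D_i$ is empty. Let $h(D)$ be the largest integer $h\ge0$ such that at least $h$ tuples have $\Gamma_D(x)\ge h$.

**Lemma 4.2.** *For every keyed scheme:*

*(a) If $z$ captures $x$, then at most $2(\Gamma_D(x)+k-1)/p$ tuples $y\in D_i\setminus\{x\}$ have $w(x,y)<w(x,z)$.*

*(b) If $D,D'$ are neighbors, then $|h(D)-h(D')|\le1$.*

*(c) For a survey with floor $p$, $\mathbb E\,h(D)\le\mathbb E\,\Gamma^*(D)\le1+\ln n$.*

PROOF. (a) Take $r=w(x,z)$ in the definition. At most $k-1$ members of $D_c$ have a smaller key.

(b) At most one incomplete tuple of $D$ is absent from $D'$, and the value of $\Gamma$ at each of the others changes by at most 1. Hence $h(D')\ge h(D)-1$, and the same holds with $D$ and $D'$ exchanged.

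(c) Fix a member $x$ of the population and list the others by increasing key $w(x,\cdot)$. This list does not depend on who responds. Walk along it, adding $p/2$ for a nonrespondent and $-1$ for a respondent. The increments $Z$ are independent, and

$$\mathbb Ee^Z\le(1-p)e^{p/2}+\frac pe\le\frac{1-p}{1-p/2}+\frac p2\le1.$$

By the maximal inequality for nonnegative supermartingales, the walk reaches height $a$ with probability at most $e^{-a}$. Thus $\Pr[\Gamma^*(D)\ge a]\le\min\{1,ne^{-a}\}$. Integrating over $a$ gives the bound, and $h(D)\le\Gamma^*(D)$ by definition. ∎

Geometry enters only through one property. Say that $M$ is *$(b,\alpha)$-crowded* if, for all $z,u_0,\dots,u_\alpha\in M$, there are indices $i\ne j$ with $\rho(u_i,u_j)\le b\,\rho(u_i,z)$.

**Lemma 4.3.** *Every metric space is $(2,1)$-crowded. Euclidean space $\mathbb R^d$ is $(\sqrt2,d+1)$-crowded, and is $(b,\lceil2/(b^2-2)\rceil)$-crowded for every $b>\sqrt2$.*

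PROOF. For the first claim, let $u_i$ be the farther of the two points from $z$ and use the triangle inequality.

In $\mathbb R^d$, put $z=0$ and $\gamma=(b^2-2)/2$. If some $u_j=0$, any other index $i$ works. Otherwise it suffices to find two vectors whose angle has cosine at least $-\gamma$, since $|u_j|\le|u_i|$ then gives $|u_i-u_j|^2\le(2+2\gamma)|u_i|^2$. For $\gamma=0$, recall that at most $d+1$ vectors in $\mathbb R^d$ can have pairwise negative inner products. For $\gamma>0$, a sum of $\alpha+1$ unit vectors with pairwise inner products below $-\gamma$ has squared norm less than $(\alpha+1)(1-\alpha\gamma)$. This is impossible when $\alpha\ge1/\gamma$. ∎

### 4.2. Bounding Captured Tuples

**Definition 4.4.** Fix integers $t\ge1$ and $m\ge2$, and a number $b>1$. Let $v(x,y)$ be the largest $j\le t$ such that $m^j$ divides $i_x-i_y$. The *label-discounted scheme* uses the lexicographically ordered key

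$$w(x,y)=\big(b^{-v(x,y)}\rho(x,y),\ -v(x,y)\big).$$

If $y$ precedes $y'$, then $b^{-t}\rho(x,y)\le\rho(x,y')$. The scheme therefore has stretch $b^t$.

**Theorem 4.5.** *Let $M$ be $(b,\alpha)$-crowded and put $\Lambda=5\alpha tm/p$. Let $N(D)$ be the largest number of tuples of $D_i$ whose labels agree modulo $m^t$. Then, for every dataset $D$, the label-discounted scheme satisfies*

$$L_1(D)\le N(D)+\Lambda\,(h(D)+k).$$

PROOF. Fix any complete tuple $z$ and write $h=h(D)$. At most $h$ tuples have $\Gamma_D(x)\ge h+1$, and at most $N(D)$ have $v(x,z)=t$. Remove both kinds from $\operatorname{cap}_D(z)$.

Group the remaining tuples first by $j=v(x,z)<t$ and then by label modulo $m^{j+1}$. There are at most $t(m-1)$ groups. Within a group $G$, draw an arc from $x$ to $x'\ne x$ if $\rho(x,x')\le b\,\rho(x,z)$. For such an arc, $v(x,x')\ge j+1$, and so

$$b^{-v(x,x')}\rho(x,x')\le b^{-j}\rho(x,z),\qquad -v(x,x')<-j.$$

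Hence $w(x,x')<w(x,z)$. By Lemma 4.2(a), every out-degree is at most $Q=2(h+k)/p$.

The underlying undirected graph has average degree at most $2Q$. By Turán's theorem it has an independent set of size at least $|G|/(2Q+1)$. Since $M$ is $(b,\alpha)$-crowded, no independent set has more than $\alpha$ vertices. Therefore $|G|\le\alpha(2Q+1)\le5\alpha(h+k)/p$, and

$$|\operatorname{cap}_D(z)|\le h+N(D)+t(m-1)\frac{5\alpha(h+k)}p\le N(D)+\Lambda(h+k).$$

The right side is also at least 1. ∎

**Corollary 4.6.** *Let $M$ be $(b,\alpha)$-crowded, let $K=(k+1+\ln n)/p<n$, and take $m=\lceil(n/K)^{1/(t+1)}\rceil$. Then every survey with floor $p$ satisfies*

$$\mathbb E\,L_1(D)\le12\,\alpha t\,K(n/K)^{1/(t+1)}.$$

PROOF. Put $\mu=(n/K)^{1/(t+1)}$, so that $\mu\le m\le2\mu$. Labels in a population are distinct, which gives $N(D)\le n/m^t+1\le K\mu+1$. By Lemma 4.2(c), $\Lambda\,\mathbb E(h(D)+k)\le5\alpha tmK\le10\alpha tK\mu$. ∎

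Taking $(b,\alpha)=(2,1)$ and $p=1/2$ gives the upper bound in Theorem 1.2.

## 5. A Differentially Private Mechanism

The label-discounted scheme belongs to the class of Clifton et al., so their mechanisms can be used with it. Those mechanisms require $L_1(D)$, a maximum over all possible tuples, and have finite variance only for $\varepsilon>4\ln2$. Theorem 4.5 lets us avoid both restrictions.

Let $q(D)$ be the sum, over the imputed dataset, of a fixed function with values in $[0,1]$. This includes counts and, after rescaling, the sums from which means and variances are computed.

**Theorem 5.1.** *In the setting of Theorem 4.5, let $\varepsilon>0$ and*

$$S(D)=1+N(D)+\Lambda\,\big(h(D)+k+14/\varepsilon\big).$$

*With $X$ as in Lemma 3.3, the mechanism $\mathcal A(D)=q(D)+7S(D)X/\varepsilon$ is $\varepsilon$-differentially private.*

*If $K_\varepsilon=(k+1+\ln n+14/\varepsilon)/p<n$ and $m=\lceil(n/K_\varepsilon)^{1/(t+1)}\rceil$, then every survey with floor $p$ satisfies*

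$$\mathbb E\,|\mathcal A(D)-q(D)|\le\frac{46\,\alpha t}{\varepsilon}\,K_\varepsilon(n/K_\varepsilon)^{1/(t+1)}.$$

PROOF. Between neighbors, $q$ changes by at most $1+L_1(D)$, which is at most $S(D)$ by Theorem 4.5. Each of $N$ and $h$ changes by at most 1, so

$$S(D)\le S(D')+2\Lambda\le(1+\varepsilon/7)\,S(D').$$

Privacy follows from Lemma 3.3. The calculation in Corollary 4.6 gives $\mathbb E\,S(D)\le13\alpha tK_\varepsilon(n/K_\varepsilon)^{1/(t+1)}$, and the expected error is $7\,\mathbb E\,S(D)/(2\varepsilon)$. ∎

**Remark 5.2.**

(a) Privacy and stretch hold on all datasets. The response model and the distinctness of labels are used only for accuracy.

(b) The donors and $S(D)$ are found by sorting the dataset once for each incomplete tuple. This takes $O(|D|^2)$ key evaluations and $O(|D|^2\log|D|)$ comparisons.

(c) For fixed $k$, $p$ and $\varepsilon$, stretch 4 gives expected error $O(n^{1/3}\ln^{2/3}n)$ in every metric space. Any fixed stretch above 2 gives the same order in Euclidean space, uniformly in the dimension.

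## 6. A Matching Lower Bound

We now show that neither randomization nor any other use of the labels improves the exponent.

**Theorem 6.1.** *Let $s\ge1$ be an integer and let $n\ge(s+2)k$. For some $d\le n^s$, the space $M=\{0,\dots,2^s\}^d$ with the maximum norm satisfies*

$$\mathcal L(M,c)\ge\frac k{6s}\Big(\frac nk\Big)^{1/s}\qquad\text{for all }1\le c<2^s.$$

Taking $s=t+1$ gives the lower bound in Theorem 1.2.

The idea is to surround one nonrespondent with layers of potential donors. The stretch condition forces the first layer to precede the last, so at some point members of a small layer precede almost all of the next, larger layer. We make the nonrespondent exchangeable with the members of that larger layer, who must then share its preference.

Put $\theta=(n/((s+2)k))^{1/s}\ge1$. Take a point $o$ and disjoint sets $V_0,\dots,V_s$ of sizes $n_j=\lfloor k\theta^j\rfloor$. Their union $Y$, including $o$, has at most $(s+2)k\theta^s=n$ elements.

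**Lemma 6.2.** *There is a list of $d=\prod_{j=1}^s(1+n_j)$ functions $\phi:Y\to\{0,\dots,2^s\}$ such that:*

*(a) Every $\phi$ has $|\phi(o)-\phi(y)|=1$ for all $y\in V_0$.*

*(b) Some $\phi$ has $|\phi(o)-\phi(y)|=2^s$ for all $y\in V_s$.*

*(c) For $1\le j\le s$, the multiset of restrictions to $V_{j-1}\cup\{o\}\cup V_j$ is invariant under permutations of $\{o\}\cup V_j$.*

PROOF. Begin with one function on $\{o\}\cup V_s$, equal to 0 at $o$ and to $2^s$ on $V_s$. Its eventual extension gives (b).

We perform steps $j=s,s-1,\dots,1$. Before step $j$, the following will hold. Each function $\phi$ is defined on $\{o\}\cup V_j\cup\dots\cup V_s$. It has a constant value $a'$ on $V_j$, and its value $a=\phi(o)$ satisfies $|a-a'|=2^j$. Moreover, (c) holds for all indices above $j$.

In step $j$, for each $\phi$ and each $y\in V_j$, add to the list the function $\phi_y$ that equals $a$ at $y$ and $a'$ everywhere else on the current domain. Then extend $\phi$ and all the $\phi_y$ to $V_{j-1}$ by the integer $(a+a')/2$. In each of these functions, the new value differs from the value at $o$ by $2^{j-1}$.

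Permutations of $\{o\}\cup V_j$ permute the restrictions of $\phi$ and the $\phi_y$ among themselves, which gives (c) at index $j$. For $i>j$, each added function is constant on $\{o\}\cup V_i$, so (c) is preserved at index $i$. Step $j$ multiplies the length of the list by $1+n_j$, and (a) holds after step 1. ∎

PROOF OF THEOREM 6.1. Fix a random scheme $f$ of stretch $c$, and let $L$ be its worst expected value of $L_1(D)$ over populations. The same bound holds for a random population drawn independently of $f$.

Arrange the functions of Lemma 6.2 in uniformly random order, and use them as coordinates to give each element of $Y$ a location. Independently, give the elements uniformly random distinct labels. Give them all response 0. We identify the elements with the resulting tuples. By Lemma 6.2(c), the tuples of $\{o\}\cup V_j$ are exchangeable given those of $V_{j-1}$.

Let $x$ be the incomplete version of $o$. Call $z\in V_{j-1}$ *strong* if fewer than $k$ members of $V_j$ precede it in $f(x)$.

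There are always at least $k$ strong tuples. Indeed, $V_0$ is at distance 1 from $x$ and $V_s$ is at distance $2^s>c$, so all of $V_0$ precedes all of $V_s$. Let $A$ be the initial segment of $f(x)$ ending with the last member of $V_0$. It contains $k$ members of $V_0$ and none of $V_s$. Let $j\ge1$ be the first index with $|A\cap V_j|<k$. Then $A\cap V_{j-1}$ has at least $k$ members, and all are strong.

Now fix $j$ and $z\in V_{j-1}$, and survey the population $\{o\}\cup V_j$. If $z$ is strong and $o$ does not respond, then $z$ captures $x$. By exchangeability, every member of the population has the same probability of being captured. Hence

$$L\ge\mathbb E\,|\operatorname{cap}_D(z)|\ge\frac{n_j+1}2\Pr[z\text{ is strong}].$$

Summing over $j$ and $z$ gives

$$k\le\sum_{j=1}^s\frac{2L\,n_{j-1}}{n_j+1}\le\frac{2sL}\theta.$$

Thus $L\ge k\theta/(2s)$, and $(s+2)^{1/s}\le3$ completes the proof. ∎

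The obstruction is not specific to smooth sensitivity. Say that a scheme *ignores responses* if the relative order of two tuples with different labels never depends on their responses.

**Corollary 6.3.** *Let $k=1$ and $c<2^s$, and let $n$ and $M$ be as in Theorem 6.1. Take any random scheme of stretch $c$ that ignores responses, and let $q$ count the ones after each donor's response is copied. Every $\varepsilon$-differentially private mechanism, even one that knows the scheme, has expected absolute error at least $e^{-2\varepsilon}n^{1/s}/(24s)$ for $q$ on the survey of some population.*

PROOF. Let $E$ be the worst expected error. Add the tuple $z$ to the population $\{o\}\cup V_j$ in the preceding proof, once with response 0 and once with response 1. Its label is unused, so both results are populations. Couple their surveys so that the same individuals respond.

With probability $1/2$, $z$ responds. The two datasets are then two changes apart, and their counts differ by at least $|\operatorname{cap}_D(z)|$. By privacy and the triangle inequality, the two expected errors sum to at least $e^{-2\varepsilon}|\operatorname{cap}_D(z)|$. Therefore $\mathbb E|\operatorname{cap}_D(z)|\le4e^{2\varepsilon}E$, and the preceding proof applies with $4e^{2\varepsilon}E$ in place of $L$. ∎

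## 7. Binary and Euclidean Attributes

The space in Theorem 6.1 has polynomially many coordinates. We show that for $c\le4$ about $\log n$ binary attributes force the same exponents, whereas for large $c$ their geometry permits an improvement. On $\{0,1\}^d$, Hamming distance is squared Euclidean distance. Thus Euclidean stretch $c$ is the same as Hamming stretch $c^2$.

### 7.1. An Upper Bound

**Theorem 7.1.** *Let $M\subset\mathbb R^d$ be finite and Euclidean, and let $\Delta$ be the ratio of its largest to its smallest positive distance. Let $c\ge\sqrt2$, $K=(k+1+\ln n)/p$ and $\nu=n/K\ge e$. There is a random scheme of stretch $c$ for which every survey with floor $p$ satisfies*

$$\mathbb E\,L_1(D)=O\Big(K\,\nu^{2/c^2}(\ln\nu)^{3/2}\ln(c\Delta)\ln(n|M|)\Big).$$

PROOF. *Hash functions.* Put $a=2\sqrt{\ln\nu}$ and fix $R>0$. For $u\in M$, let $U_u$ be the region under the graph of the Gaussian density with mean $u$ and covariance $(R/2a)^2I$. Draw independent uniform points from $\bigcup_uU_u$, and let $\psi(u)$ be the index of the first one in $U_u$.

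Then $\Pr[\psi(u)=\psi(u')]=|U_u\cap U_{u'}|/|U_u\cup U_{u'}|$. Each region has volume 1, and the intersection has volume $2\Psi(a\rho(u,u')/R)$, where $\Psi$ is the standard normal tail. The collision probability thus lies between $\Psi(a\rho(u,u')/R)$ and twice that value.

Let $\eta=1/(3\ln\nu)$. The standard bounds

$$\frac{e^{-y^2/2}}{\sqrt{2\pi}\,(1+y)}\le\Psi(y)\le\frac{e^{-y^2/2}}2\qquad(y\ge0)$$

show that points more than $R$ apart collide with probability at most $\nu^{-2}$. Since $(1+\eta)^2a^2/(2c^2)\le(2/c^2)\ln\nu+1$, they also show that points within $(1+\eta)R/c$ collide with probability at least

$$p_1=\nu^{-2/c^2}\big/\big(21\sqrt{\ln\nu}\big).$$

*The scheme.* Use scales $R$ in geometric progression with ratio $1+\eta$, from the smallest positive distance up to $c$ times the largest. At each scale, draw $\lceil\ln(n|M|^2)/p_1\rceil$ independent hash functions. Also include scale 0, with the identity as its hash function. The total number of functions is

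$$H=O\big(\nu^{2/c^2}(\ln\nu)^{3/2}\ln(c\Delta)\ln(n|M|)\big).$$

For a pair at distance $r>0$, the largest scale $R\le cr$ satisfies $r<(1+\eta)R/c\le R$. With probability at least $1-1/n$, every pair in $M$ collides under some function at its own such scale. If this fails, use exact nearest neighbors, which adds at most 1 to $\mathbb E\,L_1(D)$.

Otherwise, let $R(x,y)$ be the least scale $R\ge\rho(x,y)$ at which $x$ and $y$ collide under some function. Use the lexicographic key

$$w(x,y)=\big(R(x,y),\ (i_y-i_x)\bmod n\big).$$

The second coordinate is a cyclic version of the tie-breaker in the experiments of Clifton et al. Since $\rho(x,y)\le R(x,y)\le c\rho(x,y)$, the stretch is $c$.

*Captured tuples.* For a function $\psi$ at scale $R$, let $F_\psi$ count the pairs in the population that collide under $\psi$ although they are more than $R$ apart. Then $\mathbb E\sqrt{2F_\psi}\le n/\nu=K$.

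Fix $z$, and set aside the at most one captured tuple with label $i_z$. Assign every other captured $x$ to a function witnessing $R(x,z)$. Let $G$ be the set assigned to a function $\psi$ at scale $R$. All members of $G$ collide under $\psi$.

Suppose two members $x,x'$ of $G$ are within distance $R$. Then $R(x,x')\le R$. One of their labels, say $i_{x'}$, comes strictly between the other and $i_z$ in cyclic order, so $w(x,x')<w(x,z)$. Put $Q=2(\Gamma^*(D)+k)/p$. Lemma 4.2(a) now gives

$$\binom{|G|}2\le Q|G|+F_\psi,\qquad\text{and hence}\qquad|G|\le2Q+1+\sqrt{2F_\psi}.$$

This bound does not depend on $z$. By Lemma 4.2(c), $Q$ has expectation at most $2K$ given the hash functions. Summing over $\psi$ yields $\mathbb E\,L_1(D)\le2+6HK$. ∎

### 7.2. A Lower Bound

**Theorem 7.2.** *Let $c\ge1$ and $t=\lfloor\log_2c\rfloor$. If $t\le1$, let $\kappa=2^{-t}$. If $t\ge2$, let $0<\kappa<4/(c+2^{t+1})$. There is a constant $C=C(c,\kappa)$ such that, for $n\ge3$ and $d\ge C\ln n$, Hamming distance satisfies*

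$$\mathcal L(\{0,1\}^d,c)\ge C^{-1}k\,(n/k)^\kappa.$$

Fix a random scheme $f$ of stretch $c$ with worst expected value $L$. A population of $k$ individuals has all its nonrespondents captured, so $L\ge k/2$. Put

$$\lambda=16L/k\ge8,\qquad\delta=1/(8\lambda).$$

Then $L=k/(128\delta)$, so we seek an upper bound on $\delta$.

Let $x$ be an incomplete tuple with uniform location $u$ and uniform label. Let the steps $B_1,B_2,\dots$ be independent vectors of independent Bernoulli($\xi$) bits, and put $W_r=u+B_1+\dots+B_r$ modulo 2.

Let $A$ be the shortest initial segment of $f(x)$ containing all complete tuples within distance $R$ of $x$. Every tuple in $A$ is within $cR$ of $x$. For a location $y$, let $a(y)$ be the fraction of labels other than $i_x$ for which the tuple at $y$ with response 0 belongs to $A$. Let $e_r(y)$ be the expected value of $a$ after $r$ fresh steps from $y$, with $f$ and $x$ held fixed. Finally put $\pi_r=\mathbb E\,a(W_r)$, so that

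$$\pi_{2r}=\mathbb E\,e_r(W_r).$$

We will choose positive integers $\ell,\ell'$ with $\ell'>c\ell$, depending only on $c$ and $\kappa$. After $r$ steps a bit has flipped with probability $\xi_r=r\xi+O(\xi^2)$. Fix $\xi$ small enough that $\xi_{\ell'}>c\,\xi_\ell$, and fix $R/d$ strictly between $\xi_\ell$ and $\xi_{\ell'}/c$. For large $C$, Hoeffding's inequality gives

$$\pi_\ell\ge1/2,\qquad\pi_{\ell'}<n^{-2}.\tag{1}$$

The next lemma limits how quickly $\pi_r$ can decay.

**Lemma 7.3.** *For integers $1\le r\le r'$ and any $\theta\ge k/n$,*

$$\mathbb E\big[a(W_{r'})\,\mathbf 1\{e_r(W_r)<\theta\}\big]\le\lambda\theta.$$

PROOF. Let $n'=\lceil k/(4\theta)\rceil\le n-1$. From a uniform center $y$, generate a population of $n'$ tuples by independent $r$-step walks. Generate a further tuple $z$ by an independent $(r'-r)$-step walk from $y$. Give these tuples uniformly random distinct labels and response 0.

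Take $x$ to be the incomplete version of the first member. The locations of $x,y,z$ have the same joint law as $u,W_r,W_{r'}$. The expectation in the lemma is therefore the probability of the event

$$\mathcal E=\{z\in A,\ e_r(y)<\theta\}.$$

Given $f,x,y,z$, each other member lies in $A$ with probability at most $\frac{n-1}{n-2}e_r(y)\le2e_r(y)$. On $\mathcal E$, the expected number of them in $A$ is at most $2\theta(n'-1)\le k/2$. By Markov's inequality, fewer than $k$ lie in $A$ with probability at least $1/2$. In that case $z$ captures the first member if it does not respond. By symmetry among the members,

$$L\ge n'\Pr[\mathcal E]/4\ge k\Pr[\mathcal E]/(16\theta).\qquad∎$$

We also use the following case of the inequality of Finner (1992). Suppose each of several events $E_\omega$ is determined by a specified subset of some independent random variables, and each variable belongs to exactly $g$ of the subsets. Then $\Pr[\bigcap_\omega E_\omega]\le\prod_\omega\Pr[E_\omega]^{1/g}$.

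PROOF OF THEOREM 7.2. Suppose $\pi_r\ge\delta^{j-1}/2$ and $\delta^j\ge k/n$. Apply Lemma 7.3 with $r'=r$ and $\theta=2\delta^j$, for which $\lambda\theta=\delta^{j-1}/4$. Since $a\le1$, we obtain

$$\Pr[e_r(W_r)\ge2\delta^j]\ge\delta^{j-1}/4,\qquad\pi_{2r}\ge\delta^{2j-1}/2.\tag{2}$$

By (1) and induction, (2) holds with $r=j\ell$ for $j=1,2,4,\dots$, as long as $\delta^j\ge k/n$.

*The case $t\le1$.* Take $\ell=1$, $\ell'=2^{t+1}$ and $j=2^t$. If $\delta^j\ge k/n$, then (2) gives $\pi_{\ell'}\ge\delta^{2j}\ge n^{-2}$, contradicting (1). Hence $1/\delta>(n/k)^{1/j}$, as required.

*The case $t\ge2$.* Put $j=2^{t-2}$. Choose a rational $\sigma\in(0,1]$ with $2^t(1+\sigma)>c$, close enough to equality that $J=(3+\sigma)j$ satisfies $1/J\ge\kappa$. This is possible because equality corresponds to $J=(c+2^{t+1})/4$. Choose $\ell$ so that $\sigma\ell$ is an integer, and set

$$r=j\ell,\qquad r_1=(1+\sigma)r,\qquad\ell'=4r_1>c\ell.$$

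Suppose for a contradiction that $\delta^J\ge2rk/n$. Then (2) holds for this $r$ and $j$, and both $\theta_1=\delta^{2j}/r$ and $\theta_2=\delta^J/(2r)$ are at least $k/n$.

Call a location $y$ *good* if $e_{r_1}(y)\ge\theta_1$. Arrange the steps $B_{r+1},\dots,B_{2r}$ in a cycle. For each of the $r$ windows $\omega$ of $\sigma r$ consecutive steps, let $Y_\omega$ be $W_r$ plus the steps in that window. Given $f$ and $x$, the pair $(Y_\omega,W_{2r})$ has the same law as $(W_{r_1},W_{2r})$. Lemma 7.3 and a union bound give

$$\mathbb E\big[a(W_{2r})\,\mathbf 1\{\text{some }Y_\omega\text{ is not good}\}\big]\le r\lambda\theta_1=\delta^{2j-1}/8.$$

Condition on $\mathcal F=(f,x,W_r)$. By Markov's inequality, the conditional version of this expectation exceeds $\delta^j$ with probability at most $\delta^{j-1}/8$. By (2), $\mathbb E[a(W_{2r})\mid\mathcal F]=e_r(W_r)$ is at least $2\delta^j$ with probability at least $\delta^{j-1}/4$. So, with probability at least $\delta^{j-1}/8$,

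$$\delta^j\le\Pr[\text{every }Y_\omega\text{ is good}\mid\mathcal F]\le\Pr[W_{r_1}\text{ is good}\mid\mathcal F]^{1/\sigma}.$$

The second inequality is Finner's, since each step lies in $\sigma r$ of the $r$ windows. It follows that

$$\pi_{2r_1}\ge\theta_1\Pr[W_{r_1}\text{ is good}]\ge\frac{\delta^{2j}}r\cdot\frac{\delta^{j-1+\sigma j}}8=\frac{\delta^{J-1}}{8r}=2\lambda\theta_2.$$

Apply Lemma 7.3 once more, with both lengths equal to $2r_1$ and threshold $\theta_2$. It gives $\Pr[e_{2r_1}(W_{2r_1})\ge\theta_2]\ge\lambda\theta_2$. Thus $\pi_{\ell'}\ge\lambda\theta_2^2\ge n^{-2}$, contradicting (1).

We conclude that $1/\delta>(n/(2rk))^{1/J}$. Since $r$ depends only on $c$ and $\kappa$, the theorem follows. ∎

Corollary 4.6 and Theorems 7.1 and 7.2 give the last column of the table in Section 1.1. With $c^2$ in place of $c$, the same exponent bounds hold on Euclidean integer grids that contain the cube and use $n^{o(1)}$ bits per location. For the upper bounds, use Theorem 7.1 and the $(\sqrt2,d+1)$ case of Lemma 4.3. For the lower bound, restrict the scheme to the cube.

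## 8. Conclusions and Future Work

Random nonresponse does not keep the sensitivity of nearest neighbor imputation small, but a bounded relaxation of "nearest" does reduce it by a power of $n$, in every metric space. Each doubling of the permitted donor distance moves the exponent one step along $1,\frac12,\frac13,\dots$, and in general no scheme with rankings fixed in advance does better.

Two gaps remain. One is the logarithmic factor in Theorem 1.2 when $k$ is small. The other is the exact exponent for binary attributes when $c>4$.

Our results concern the worst population, and the error is measured against the imputed statistic. The stretch controls donor distance, but its effect on bias depends on how responses vary with location. We have not optimized constants or run experiments, and it would be useful to compare that bias with the reduction in noise on survey data.
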